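\documentclass[11pt]{amsart}
\usepackage{amssymb, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\qprob}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lz}{\mathbb{L}^0}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eff}{\mathsf{e}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dfn}{\mathrel{\mathop:}=}

\begin{document}

\title{The efficiency of truthful risk sharing among CARA agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Risk sharing, thin markets, heterogeneous beliefs, dominant strategies, gains from trade}

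\begin{abstract}
Agents with constant absolute risk aversion and publicly known risk tolerances share risk in a complete market. Their beliefs and random endowments are private. We ask what fraction of the Arrow-Debreu gain from trade can be guaranteed, over all beliefs, by a sharing rule under which truthful reporting is a dominant strategy, participation is voluntary, and no state requires a subsidy. If $\delta_0 \geq \dots \geq \delta_n$ are the risk tolerances, the optimal fraction is shown to be within universal constant factors of
\[
\sqrt{(\delta_2+\dots+\delta_n)/(\delta_1+\dots+\delta_n)},
\]
on any non-trivial state space. Thus no positive fraction can be guaranteed to two agents, a constant fraction can be guaranteed to three comparable ones, and the largest risk tolerance does not affect the order of the guarantee. For $N$ agents with equal risk tolerances and infinitely many states, the fraction that has to be lost is asymptotically equal to $\log\log N/\log N$.
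\end{abstract}

\maketitle

\section*{Introduction}

Efficient sharing of risk among agents with known preferences has been understood since \cite{Bor62} and \cite{Wil68}. When agents declare their own beliefs and positions, the efficient rule can be manipulated. Anthropelos and Kardaras \cite{AK17} measured the damage in a complete market of agents with constant absolute risk aversion (CARA). They apply the Arrow-Debreu rule to reported beliefs and study the Nash equilibria of the resulting game. Every agent who trades misreports, and the traded securities are bounded in terms of the risk tolerances alone, however much there is to gain. With four or more agents, equilibrium may also fail to be unique \cite{Son26}.

The rule is taken as given in \cite{AK17}, where the alternative of a mechanism that induces truthful reports is mentioned and set aside. This leaves open how much of the loss is caused by the rule, and how much by the thinness of the market. Classical impossibility theorems \cite{Hur72, MS83} lead one to expect some loss under every rule, but do not give its size. The present paper determines it, in the worst case over beliefs, for dominant-strategy rules in the model of \cite{AK17}.

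\subsection*{Main contributions}
Risk tolerances $\delta_0\geq\dots\geq\delta_n$ are public, and agents report beliefs. A sharing rule is \emph{admissible} if truthful reporting is a dominant strategy, no truthful agent is worse off than without trade, and the securities add up to at most zero in every state. The last requirement is equivalent to exact market clearing if securities may depend on the toss of a fair coin. Let $\eff^*$ be the supremum of the fractions of the Arrow-Debreu gain that an admissible rule can deliver to the agents simultaneously for all beliefs. For the Nash equilibria of \cite{AK17}, the corresponding fraction is zero in every market.

The first result is a \emph{square-root law}. On every non-trivial state space,
\[
c\sqrt r\ \leq\ \eff^*\ \leq\ 118\sqrt r, \qquad\text{where}\quad r=\frac{\delta_2+\dots+\delta_n}{\delta_1+\dots+\delta_n}
\]
and $c>0$ is a universal constant. The order of the guarantee therefore depends on neither the number of states nor the largest risk tolerance, and it depends on the number of agents only through $r$. The guarantee degenerates exactly when the second most risk tolerant agent dwarfs all smaller ones together.

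The second result concerns large markets. If no agent holds more than a share $e^{-L}$ of the aggregate risk tolerance and $L$ is large, the fraction lost can be kept below $(\log L+7)/L$, for all beliefs on any state space. For $N$ equal risk tolerances and infinitely many states this is optimal, including the leading constant:
\[
1-\eff^*=(1+o(1))\,\frac{\log\log N}{\log N}.
\]

\subsection*{Discussion}
Truthful rules with guarantees for the gain from trade go back to the double auction of \cite{McA92}, for one good traded in single units. Extensions to several units and goods are given in \cite{SHA18a, SHA18b}. These guarantees are expressed through the volume of efficient trade, and they weaken with the number of goods and the number of units per trader. Here there is one good for each state, positions are unbounded, and the efficient trade may be arbitrarily small. A prior-free constant guarantee for one divisible good is proved in \cite{BD14}, but for total welfare, which is a weaker benchmark. The restrictions that dominant strategies place on exchange are studied in \cite{HR87} and \cite{BJ95}, and robust rules for a divisible good in \cite{AS21}. The need for a third trader is familiar from linear equilibria in Gaussian models \cite{Kyl89}.

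Our constructions use the fact that a CARA agent reports truthfully exactly when the exponential of the agent's security is a proper scoring rule, in the sense of \cite{GR07}. Feasibility then becomes a lower bound on a \emph{product} of scores. The problem is thus a multiplicative relative of the design of wagering mechanisms \cite{Lam15, CDPV14}, where a sum of scores is constrained. Several ingredients are borrowed. The power scores of Lemma \ref{lem:scores} are weighted pseudospherical scores \cite{GR07}, and monotone allocations are priced as in \cite{Mye81}. One agent's report serves as a price for others as in \cite{McA92} and \cite{DRY15}. The device of passing a budget surplus to an excluded agent comes from \cite{Fal05}.

Section \ref{sec:model} describes the model. The square-root law is the subject of Section \ref{sec:thin}, and large markets are treated in Section \ref{sec:large}. Appendix \ref{sec:proofs} contains the proofs.

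\section{Truthful Sharing of Risk}\label{sec:model}

\subsection{Notation}
The probability space $(\Omega,\mathcal F,\prob)$ is assumed throughout to be \emph{non-trivial}, in that some event has probability strictly between $0$ and $1$. It has \emph{infinitely many states} if it can be partitioned into any finite number of non-null events. We write $\lz$ for the finite random variables, and $\int f$, with no differential, for the expectation of $f$ under $\prob$. Probabilities equivalent to $\prob$ are identified with their densities, and form the set $\PP$. Relative entropy is denoted by $\ent(\cdot\,|\,\cdot)$.

A constant is \emph{universal} if it does not depend on the state space, the number of agents, their risk tolerances or their beliefs. We write $x\lesssim y$ if $x\leq Cy$ for a universal $C$. The function $\varphi(x)\dfn e^x-1-x$ satisfies
\begin{equation}\label{eq:phi}
\varphi(x)\geq (e^{x/2}-1)^2, \qquad \varphi(x)\gtrsim\min\{x^2,|x|\}.
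\end{equation}

\subsection{Agents and preferences}
Agents are indexed by $I=\{0,\dots,n\}$, where $n\geq1$, and have risk tolerances $\delta_0\geq\dots\geq\delta_n>0$. Put $\delta\dfn\sum_i\delta_i$, $\lambda_i\dfn\delta_i/\delta$ and $\lambda_{-i}\dfn1-\lambda_i$. With beliefs $p_i\in\PP$, agent $i$ values $X\in\lz$ at its certainty equivalent
\[
\U_i(X;p_i)\dfn-\delta_i\log\int p_i\,e^{-X/\delta_i}.
\]
As explained in \cite[\S1.3]{AK17}, a random endowment of finite utility is absorbed into $p_i$ by an exponential change of measure. Hence $p_i$ carries all private information of agent $i$.

\subsection{The Arrow-Debreu benchmark}
For a profile $p=(p_i)_{i\in I}\in\PP^I$, define
\[
G\dfn\prod_{i}p_i^{\lambda_i},\qquad Z\dfn\int G\in(0,1],\qquad v\dfn-\log Z.
\]
The same quantities for the market without agent $i$, which has weights $\lambda_j/\lambda_{-i}$, are denoted by $G_{-i}$, $Z_{-i}$ and $v_{-i}$. In the Arrow-Debreu equilibrium, the valuation measure $\qprob^*$ has density $G/Z$, and the certainty equivalents add up to $u^*(p)\dfn\delta v$; see \cite[\S1.6]{AK17}. No feasible allocation gives more, as \eqref{eq:holder} below confirms.

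\subsection{Admissible sharing rules}
A \emph{sharing rule} assigns securities $(C_i(p))_{i\in I}\in(\lz)^I$ to each profile $p\in\PP^I$ of reports. No regularity in $p$ is assumed.

\begin{defn}
A sharing rule $C$ is \textbf{admissible} if, for all $p\in\PP^I$ and $i\in I$, it is
\begin{enumerate}
\item \emph{truthful}: $\U_i(C_i(p);p_i)\geq\U_i(C_i(p_i',p_{-i});p_i)$ for all $p_i'\in\PP$;
\item \emph{voluntary}: $\U_i(C_i(p);p_i)\geq0$;
\item \emph{feasible}: $\sum_j C_j(p)\leq0$ almost surely.
\end{enumerate}
Its \textbf{efficiency}, and the optimal efficiency of the market, are
\[
\eff(C)\dfn\inf_{p:\,u^*(p)>0}\frac{\sum_i\U_i(C_i(p);p_i)}{u^*(p)},\qquad \eff^*\dfn\sup_{C\text{ admissible}}\eff(C).
\]
\end{defn}

Only what the agents receive is counted. Any amount that the rule withholds is treated as lost.

\begin{rem}
Suppose that securities may also depend on a sign $\epsilon=\pm1$, which all agents regard as fair and independent of $\mathcal F$. For a feasible rule, let $Y\geq0$ solve $\sum_{i=0,1}\delta_i\log\cosh(Y/\delta_i)=-\sum_jC_j$, and add $\delta_i\log\cosh(Y/\delta_i)+(-1)^i\epsilon Y$ to $C_i$ for $i=0,1$. The market now clears exactly, and no certainty equivalent has changed under any beliefs. Conversely, replace the securities of a randomised market-clearing rule by their certainty equivalents given $\mathcal F$. This preserves all utilities, and gives a feasible rule by Jensen's inequality. Hence $\eff^*$ is also the optimal efficiency of randomised rules that clear the market exactly.
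\end{rem}

\begin{rem}
The Nash equilibrium securities of \cite[\S3.3.1]{AK17} satisfy $C_i<(n-1)\delta+\delta_i$, so their certainty equivalents add up to at most $n^2\delta$. Since $u^*$ is unbounded on $\PP^I$, these equilibria guarantee no positive fraction of $u^*$, whatever the risk tolerances.
\end{rem}

\subsection{Scores and mixtures}\label{subsec:scores}
A rule will be described by its \emph{scores} $s_i\dfn\exp(-C_i/\delta_i)>0$. Their \emph{values}, the agents' \emph{gains} and the \emph{aggregate gain} are
\[
H_i\dfn\int p_is_i,\qquad w_i\dfn-\log H_i,\qquad W\dfn\sum_i\lambda_iw_i.
\]
Efficiency is then the infimum of $W/v$. The rule is voluntary if $H_i\leq1$. It is truthful if each score is \emph{proper}, meaning that $\int p_i\,s_i(p_i',p_{-i})$ is minimal at $p_i'=p_i$. We say that the rule has \emph{margin} $R\in\mathbf R$ at a profile if $\sum_i\lambda_i\log s_i\geq R$ almost surely. Feasibility means having a nonnegative margin at every profile. H\"older's inequality gives $\prod_iH_i^{\lambda_i}\geq e^RZ$, that is,
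\begin{equation}\label{eq:holder}
W+R\leq v.
\end{equation}

Some of our scores are built state by state. A \emph{schedule} for agent $i$ is a pair $(x,t)$ of Borel functions of $(p_j(\omega))_{j\in I}$, called quantity and payment, with the following property. When the other arguments are fixed,
\[
y\,x(y)-t(y)\geq\max\{0,\;y\,x(y')-t(y')\},\qquad\forall\, y,y'>0.
\]
Its \emph{local gain} is $p_ix-t\geq0$.

\begin{lem}\label{lem:scores}
Fix $i\in I$ and the reports of the other agents.
\begin{enumerate}
\item Let $s^1,\dots,s^m$ be proper scores with finite values $H=(H^1,\dots,H^m)$. Let $\Phi:(0,\infty)^m\to(0,\infty)$ be concave, nondecreasing and differentiable. Then
\[
s\dfn\Phi(H)+\sum_k\partial_k\Phi(H)\,(s^k-H^k)
\]
is a proper score with value $\Phi(H)$, and $s\geq\sum_k\partial_k\Phi(H)s^k$.
\item For $a\in[0,1)$, put $a_i\dfn a+(1-a)\lambda_i$, $\xi_i\dfn(G/p_i)^{1-a}$ and $A_i\dfn\int p_i^aG^{1-a}$. Then $A_i^{1/a_i-1}\xi_i$ and $a_i\xi_i+(1-a_i)A_i$ are proper scores, with values $A_i^{1/a_i}$ and $A_i$ respectively.
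\item Let $(x,t)$ be a schedule with $x\leq2$, $t$ integrable and $\int t\geq-1$, for all reports. If $0<\kappa<1/3$, then $1-\kappa x+\kappa\int t$ is a proper score with value $1-\kappa\int(p_ix-t)\leq1$.
\end{enumerate}
\end{lem}

The proof is in \S\ref{pf:scores}. In the notation of (2), we shall often use
\begin{equation}\label{eq:power}
\sum_i\lambda_i\log\xi_i=0,\qquad A_i\leq Z^{1-a},\qquad A_i\leq Z_{-i}^{1-a_i},\qquad \prod_iA_i^{\lambda_i}\geq Z,
\end{equation}
where the three inequalities are instances of H\"older's inequality.

Given finitely many truthful, voluntary rules and weights $\pi_k>0$ with sum one, their \emph{mixture} is obtained by applying (1) to each agent, with $\Phi(H)=\prod_k(H^k)^{\pi_k}$. Its scores are
\begin{equation}\label{eq:mix}
s_i=H_i\sum_k\pi_k\frac{s_i^k}{H_i^k}\ \geq\ \prod_k(s_i^k)^{\pi_k}.
\end{equation}
The mixture is therefore truthful and voluntary, and its gains and margin are the $\pi$-averages of those of the components.

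\section{Thin Markets}\label{sec:thin}

\subsection{The square-root law}
Define
\[
r\dfn\frac{\delta_2+\dots+\delta_n}{\delta_1+\dots+\delta_n}\in[0,1),
\]
so that $r=0$ exactly when there are two agents.

\begin{thm}\label{thm:thin}
There is a universal constant $c>0$ such that, for all risk tolerances and every non-trivial probability space,
\[
c\sqrt r\ \leq\ \eff^*\ \leq\ 118\sqrt r.
\]
In particular, $\eff^*>0$ if and only if there are at least three agents.
\end{thm}

The proof is completed in \S\ref{pf:thin}. No attempt has been made to optimise the constants.

\begin{rem}
In the two-agent game of \cite[\S4.1]{AK17}, an agent who approaches risk neutrality comes to dictate the transaction. Such an agent does not affect the order of $\eff^*$, because $r$ does not involve $\delta_0$. A dealer of arbitrarily large risk tolerance who faces two equal clients has $r=1/2$. On the other hand, two equal dealers with a fringe of relative size $\varepsilon$ have $\eff^*$ of order $\sqrt\varepsilon$, however numerous the fringe.
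\end{rem}

The lower bound is attained by a mixture of two explicit rules, one for large and one for bounded values of $v$.

\subsection{Large disagreement}
The first rule needs no third agent. It shows that truthfulness does not force the gain from trade to be bounded.

\begin{prop}\label{prop:big}
In every market there is an admissible rule with $w_i\geq v/2-7$ for all $i\in I$ and all profiles.
\end{prop}

The rule is given in \S\ref{pf:big}. Trade starts for all agents at the same value of $Z$, and is phased in at a speed adapted to each agent's size.

\subsection{Trading at a third agent's price}
In the second rule, pairs of agents trade each Arrow security at prices centred on the report of a third agent, called the \emph{anchor}. The spread between buying and selling prices grows with the distance from the anchor's report, and its proceeds pay for the risk that the two parties assume.

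\begin{prop}\label{prop:local}
If $n\geq2$, there is an admissible rule with $W\gtrsim\sqrt r\,(1-e^{-v})$ at all profiles.
\end{prop}

The proof is in \S\ref{pf:local}. Informally, the square root arises as follows. Suppose that the two largest agents trade with intensity $\epsilon$ at each log-price. The buyer's capacity for risk is then exhausted over a range of log-prices of length $1/\epsilon$. When the reports of the small agents lie outside this range, trade with those agents is itself worth a fraction of order $r/\epsilon$. The two fractions agree at $\epsilon=\sqrt r$.

\section{Large Markets}\label{sec:large}

\subsection{The optimal rate}
Theorem \ref{thm:thin} does not say how close $\eff^*$ can be to one. The next result, proved in \S\ref{pf:upper} and \S\ref{pf:lower}, addresses this.

\begin{thm}\label{thm:large}
Put $L\dfn\log(1/\lambda_0)$. There is a universal $L_0$ such that the following hold whenever $L\geq L_0$.
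\begin{enumerate}
\item For all risk tolerances and every non-trivial probability space,
\[
1-\eff^*\leq\frac{\log L+7}{L}.
\]
\item If the $N=n+1$ risk tolerances are equal, so that $L=\log N$, and there are infinitely many states, then
\[
1-\eff^*\geq\frac{\log L-5\log\log L}{L}.
\]
\end{enumerate}
In the setting of \textup{(2)}, therefore, $1-\eff^*=(1+o(1))\log\log N/\log N$ as $N\to\infty$.
\end{thm}

The convergence is slow because all agents of a large market can have market power at once. This happens when each of them is alone in ruling out an event that the others find plausible, which is possible once $v$ exceeds about $\log N$. The proof of (2) uses such profiles, on a finite but very large number of states. We do not determine the rate for a fixed finite number of states.

\subsection{Paying for price impact}
The rule behind (1) starts from the power scores with $a=1/L$. Up to cash, they give each agent the fraction $1-a$ of the Arrow-Debreu security. They may run a deficit, which is controlled by the total \emph{price impact}
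\begin{equation}\label{eq:T}
T\dfn\sum_i\int G\,\varphi(\tau_i),\qquad \tau_i\dfn\log(G_{-i}/G).
\end{equation}
The following rule, constructed in \S\ref{pf:rev}, raises the money to cover it.

\begin{prop}\label{prop:rev}
There are universal $\lambda_*,c_*>0$ such that, if $\lambda_0\leq\lambda_*$, some admissible rule has margin $c_*T$ and gains $w_i\leq1$ at every profile. Moreover, in this case $T\lesssim\min\{1,v\}$.
\end{prop}

This suffices until $v$ comes close to $L$. Beyond that point, the rent that an agent draws from private information is allowed to grow only at a rate of about $1/L$. This is the source of the term $\log L$.

\appendix

\section{Proofs}\label{sec:proofs}

Symbols introduced within a subsection are local to it.

\subsection{Proof of Lemma \ref{lem:scores}}\label{pf:scores}
Primes denote quantities computed at a report $p_i'$. For (1), properness of each $s^k$ and monotonicity and concavity of $\Phi$ give
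\[
\int p_is'\geq\Phi(H')+\nabla\Phi(H')\cdot(H-H')\geq\Phi(H),
\]
with equality for $p_i'=p_i$. Concavity and positivity give $\Phi(H)\geq\nabla\Phi(H)\cdot H$. This implies both the lower bound on $s$ and $s>0$.

For (2), note that $\xi_i=(G_{-i}/p_i)^{1-a_i}$ and $A_i=\int p_i^{a_i}G_{-i}^{1-a_i}$. By H\"older's inequality,
\[
A_i=\int(p_i\xi_i')^{a_i}(p_i'\xi_i')^{1-a_i}\leq\Big(\int p_i\xi_i'\Big)^{a_i}(A_i')^{1-a_i}.
\]
Hence the first score is proper. The second results from it by (1), with $\Phi(H)=H^{a_i}$.

In (3), the score is at least $1-3\kappa>0$. Its expectation under $p_i$ after a report $p_i'$ is $1-\kappa\int(p_ix'-t')$, and the integrand is largest in every state when $p_i'=p_i$.

\subsection{Proof of Proposition \ref{prop:big}}\label{pf:big}
Let $\xi_i=\sqrt{G/p_i}$, $A_i=\int\sqrt{p_iG}\leq\sqrt Z$ and $a_i=(1+\lambda_i)/2$. By Lemma \ref{lem:scores}(2) with $a=0$ and $a=1/2$, the scores $Z+\lambda_i(\xi_i^2-Z)$ and $A_i+a_i(\xi_i-A_i)$ are proper, with values $Z$ and $A_i$. Combine them by Lemma \ref{lem:scores}(1), using $K\dfn200$ and
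\[
\Phi_i(Z,A)\dfn1-\frac{f_i(y)}{1+KA},\qquad y\dfn(1-K^2Z)_+,\qquad f_i(y)\dfn\frac{(1+\lambda_i)y^3}{y+\lambda_i}.
\]
The function $\sqrt{f_i}$ is increasing, and it is convex because $(y,z)\mapsto y^{3/2}z^{-1/2}$ is. Since $(y,z)\mapsto y^2/z$ is convex as well, $\Phi_i$ is concave. It is also nondecreasing, differentiable and $(0,1]$-valued. The rule is thus truthful and voluntary.

If $y=0$, all scores equal one. Let $y>0$, so that $K^2Z<1$ and $KA_i<1$. With $f_i$ and its derivative $f_i'$ evaluated at $y$,
\[
s_i=c_i+\frac{\lambda_if_i'}{1+KA_i}(K\xi_i)^2+\frac{a_if_i}{(1+KA_i)^2}K\xi_i
\ \geq\ c_i+\frac{\lambda_if_i'(K\xi_i)^2+f_iK\xi_i}{8}.
\]
Here the constant $c_i$ is nonnegative by Lemma \ref{lem:scores}(1), and
\[
c_i\geq1-\lambda_if_i'-f_i\,\frac{1+2KA_i}{(1+KA_i)^2}\geq1-(f_i+\lambda_if_i').
\]
The choice of $f_i$ makes
\[
f_i+\lambda_if_i'=(1+\lambda_i)\,y^2\,\frac{y^2+3\lambda_iy+3\lambda_i^2}{(y+\lambda_i)^2}\in[y^2,6y^2],
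\]
whatever the value of $\lambda_i$. Suppose first that $\beta\dfn7y^2\leq1$. Since $\min\{z,z^2\}\geq z-1$, we obtain $s_i\geq1-6y^2+y^2(K\xi_i-1)/8\geq1-\beta+\beta\xi_i\geq\xi_i^\beta$ for all $i$. If instead $7y^2>1$, then $f_i\geq y^3\geq7^{-3/2}$, and $s_i\geq Kf_i\xi_i/8\geq\xi_i$ for all $i$. In both cases feasibility follows from \eqref{eq:power}.

Finally, for $y>0$ we have $H_i\leq1-y^3+KA_i\leq3K^2Z+K\sqrt Z\leq4K\sqrt Z$. The bound $H_i\leq4K\sqrt Z$ is trivial for $y=0$. It remains to note that $\log800<7$.

\subsection{Proof of Proposition \ref{prop:local}}\label{pf:local}
Put $\theta_i\dfn\log p_i$. Schedules are turned into scores by Lemma \ref{lem:scores}(3), with $\kappa\dfn1/40$.

\subsubsection{Two contracts}
A contract has a buyer $i$, a seller $j$ and an anchor $k$, all distinct, and a parameter $\epsilon\in(0,1/8]$. It gives a schedule $(x,t)$ to the buyer and a schedule $(-x',-t')$ to the seller. Each of these is an integral of offers. The size and price of an offer do not depend on the report of its recipient, and it is accepted exactly when it is profitable at that report. This ensures the defining property of a schedule. We shall have $0\leq x\leq2$, $x'\geq0$ and $0\leq t'\leq t\leq p_i$. Write $\bar t=\int t$ and $\bar t'=\int t'$, and let
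\[
\sigma\dfn\log(1-\kappa x+\kappa\bar t\,)+\log(1+\kappa x'-\kappa\bar t')
\]
be the sum of the two log-scores. We use $\log(1+z)\geq z-z^2$, valid for $z\geq-1/2$.

\smallskip\noindent\emph{The near contract.}
Put $b_y\dfn p_ke^y$, and let $Y$ be the set of $y\in[-1/\epsilon,1/\epsilon]$ with $p_i>b_y$ and $p_j<b_ye^{-\epsilon|y|}$. Define
\begin{align*}
x&=\epsilon\int_Ye^{-\epsilon|y|/2}\ud y, & t&=\epsilon\int_Yb_ye^{-\epsilon|y|/2}\ud y,\\
x'&=\epsilon\int_Y\ud y, & t'&=\epsilon\int_Yb_ye^{-\epsilon|y|}\ud y.
\end{align*}
For $z\in[0,1]$ one has $1-e^{-z/2}\geq z/3$ and $e^{-z/2}-e^{-z}\geq z/5$. Also, a measure on the line with mass $M$ and density at most $h$ has first absolute moment at least $M^2/(4h)$. Applying this to the densities $1_Y$ and $b_y1_Y\leq p_i$ gives $x'-x\geq(x')^2/12$ and $t-t'\geq t^2/(20p_i)$. By the Cauchy-Schwarz inequality, $\bar t-\bar t'\geq\bar t^{\,2}/20$. Hence
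\begin{equation}\label{eq:near}
\sigma\geq\kappa(x'-x+\bar t-\bar t')-2\kappa^2\big((x')^2+\bar t^{\,2}\big)\geq0.
\end{equation}

Suppose that $\theta_i\geq\theta_j$. Put $d\dfn\min\{1,\theta_i-\theta_j\}$, and let $u$ be the distance of $\theta_k$ from $[\theta_j,\theta_i]$. We claim that
\begin{equation}\label{eq:neargain}
u\leq d/(8\epsilon)\quad\Longrightarrow\quad p_ix-t\gtrsim\epsilon\,p_id^2.
\end{equation}
Indeed, choose an interval $[z,z+d]\subset[\theta_j,\theta_i]$ at distance $u$ from $\theta_k$. If $\log b_y\in(z+d/4,z+d/2)$, then $\epsilon|y|\leq\epsilon(u+d)\leq d/4$. Thus $y\in Y$ and $p_i-b_y\geq p_id/3$, and the claim follows by integration.

\smallskip\noindent\emph{The deep contract.}
Put $\psi(z)\dfn z-\epsilon|z-\theta_k|$, whose slopes lie in $[7/8,9/8]$. Let $D(z)\dfn(\psi(z)-\theta_j-3)_+$ and $D\dfn D(\theta_i)$. For each $z$ with $D(z)>0$, the buyer may buy $\epsilon e^{-\epsilon|z-\theta_k|}\ud z$ units at price $e^z$, and does so if $z<\theta_i$. For each $z\geq0$, the seller may sell $4\epsilon e^{4\epsilon z}\ud z$ units at price $e^{\psi(\theta_i)-3-z}$, and does so if $z<D$. Then $x\leq\min\{2,8\epsilon D/7\}$, $1+x'=e^{4\epsilon D}$, and
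\[
t\geq\tfrac89\,\epsilon e^{\psi(\theta_i)}(1-e^{-D}),\qquad t'\leq8\epsilon e^{\psi(\theta_i)-3}(1-e^{-D/2})\leq t/2.
\]
The seller's score equals $\kappa(1+x')+(1-\kappa)\big(1-\kappa\bar t'/(1-\kappa)\big)$. By concavity, its logarithm is at least $4\kappa\epsilon D-3\kappa\bar t'/2$. Therefore
\begin{equation}\label{eq:deep}
\sigma\geq\kappa(\bar t-x)-\kappa^2(\bar t^{\,2}+x^2)+4\kappa\epsilon D-\tfrac34\kappa\bar t\ \geq\ 2\kappa\epsilon D.
\end{equation}

\subsubsection{The rule}
Split $I$ into groups $J_0,J_1,J_2$, with total weights $\Lambda_0,\Lambda_1,\Lambda_2$. If $\lambda_0\geq1/3$, let $J_0=\{0\}$, let $J_1$ contain the odd indices, and let $J_2$ contain the rest. If $\lambda_0<1/3$, group the indices by their residues modulo $3$. Since the $\lambda_i$ are nonincreasing, in both cases
\[
\Lambda_0\geq1/3,\qquad\Lambda_2\leq\min\{\Lambda_0,\Lambda_1\},\qquad\Lambda_2/\Lambda_1\geq r/3.
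\]
In the second case, moreover, $\Lambda_2\geq1/9$. Put $\epsilon_*\dfn\frac18\sqrt{\Lambda_2/\Lambda_1}$.

For each ordered triple $(i,j,k)$ with one member in each group, open a near and a deep contract with $\epsilon=1/8$, each with \emph{stake}
\[
\mu=\frac{\Lambda_2}{40}\cdot\frac{\lambda_i\lambda_j\lambda_k}{\Lambda_0\Lambda_1\Lambda_2}.
\]
If $k\in J_2$, open in addition a near and a deep contract with $\epsilon=\epsilon_*$, with the factor $\Lambda_2/40$ in the stake replaced by $\Lambda_1/40$. The stakes of the contracts in which an agent $i$ buys or sells add up to at most $16\lambda_i/40<\lambda_i/2$.

The slack in \eqref{eq:deep} is passed on to buyers. The \emph{pooled} schedule of agent $i$ has quantity
\[
\hat x_i(p_i)\dfn\min\Big\{1,\ \lambda_i^{-1}\sum\mu\,\epsilon D\Big\},
\]
where the sum runs over the deep contracts with buyer $i$. This is nondecreasing in $p_i$, so the payment $p_i\hat x_i(p_i)-\int_0^{p_i}\hat x_i(y)\ud y\in[0,p_i]$ makes it a schedule. Its local gain is at least $p_i\hat x_i(p_i/e)/2$, and its log-score is at least $-2\kappa\hat x_i$.

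The score $s_i$ of the rule is a convex combination. It puts weight $1/2$ on the pooled score, weight $\mu/\lambda_i$ on agent $i$'s score in each contract where $i$ buys or sells, and the remaining weight on the constant $1$. The rule is truthful and voluntary. It is feasible because concavity of the logarithm, \eqref{eq:near} and \eqref{eq:deep} give
\[
\sum_i\lambda_i\log s_i\geq\sum_{\text{contracts}}\mu\,\sigma-\kappa\sum_i\lambda_i\hat x_i\geq0.
\]

\subsubsection{The gain}
Let $\cG$ be the sum of all local gains, weighted by $\mu$ for contracts and by $\lambda_i/2$ for pooled schedules. Then $W\geq\sum_i\lambda_i(1-H_i)=\kappa\int\cG$. With $\Gamma\dfn\sum_i\lambda_ip_i-G$ we have $\int\Gamma=1-e^{-v}$. It is therefore enough to prove, in each state, that
\begin{equation}\label{eq:goal}
\epsilon_*\Gamma\lesssim\cG.
\end{equation}

Fix a state. Independently for $a=0,1,2$, draw $i\in J_a$ with probability $\lambda_i/\Lambda_a$, and set $X_a=p_i$ and $\Theta_a=\log X_a$. Let $\E$ denote the expectation over these draws. Define
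\[
\cN\dfn\Lambda_2\max_aX_a\cdot\min\big\{1,\ \max_a\Theta_a-\min_a\Theta_a\big\}^2,\qquad F_{ab}\dfn(\Theta_a-\Theta_b-14)_+.
\]
Apply \eqref{eq:neargain} with $\epsilon=1/8$ and the middle one of the three agents as anchor. This gives, for all $a,b$,
\begin{equation}\label{eq:g1}
\Lambda_2\,\E\big[(\sqrt{X_a}-\sqrt{X_b})^2\big]\leq\E[\cN]\lesssim\cG.
\end{equation}

For $Y\geq0$, put $M_a(Y)\dfn\E\big[X_a\min\{\Lambda_a,\E[Y\,|\,X_a]\}\big]$. This functional is monotone and subadditive, it satisfies $M_a(CY)\leq CM_a(Y)$ for $C\geq1$, and
\[
\E[X_a\min\{\Lambda_a,Y\}]\leq M_a(Y)\leq\E[X_aY].
\]
For $\{a,b,c\}=\{0,1,2\}$, let $D_{ab}^\epsilon\dfn(\Theta_a-\Theta_b-\epsilon|\Theta_a-\Theta_c|-5)_+$. The bound on the local gains of the pooled schedules shows that
\[
M_a\big(\Lambda_2D_{ab}^{1/8}\big)\lesssim\cG,\qquad M_0\big(\epsilon_*\Lambda_1D_{01}^{\epsilon_*}\big)\lesssim\cG.
\]
We deduce three estimates:
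\begin{gather}
M_a(\Lambda_2F_{ab})\lesssim\cG\quad\text{for }a\neq b,\label{eq:g2}\\
M_0(\epsilon_*\Lambda_1F_{01})\lesssim\cG,\label{eq:g3}\\
\epsilon_*\Lambda_1\,\E\big[(\sqrt{X_0}-\sqrt{X_1})^2\big]\lesssim\cG.\label{eq:g4}
\end{gather}

For \eqref{eq:g2}, suppose that $g\dfn\Theta_a-\Theta_b>14$. If $|\Theta_a-\Theta_c|\leq g$, then $D^{1/8}_{ab}\geq g/2$. If $\Theta_c<\Theta_a-g$, then $D^{1/8}_{ac}\geq g/2$. If $\Theta_c>\Theta_a+g$, then $\cN\geq\Lambda_2X_ag$. Hence $\Lambda_2F_{ab}\leq2\Lambda_2(D^{1/8}_{ab}+D^{1/8}_{ac})+\cN/X_a$, and we apply $M_a$.

For \eqref{eq:g3}, suppose that $g\dfn\Theta_0-\Theta_1>14$, and put $u\dfn|\Theta_0-\Theta_2|$. If $8\epsilon_*u\leq g$, then $D_{01}^{\epsilon_*}\geq g/2$. Otherwise $g-14\leq8\epsilon_*(u-14)$, and so $\epsilon_*\Lambda_1(g-14)\leq\Lambda_2(u-14)$. Distinguishing the two signs of $\Theta_0-\Theta_2$, we obtain $\epsilon_*\Lambda_1F_{01}\leq2\epsilon_*\Lambda_1D_{01}^{\epsilon_*}+\Lambda_2F_{02}+\cN/X_0$. Apply $M_0$ and \eqref{eq:g2}.

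For \eqref{eq:g4}, let $X_a$ be the larger of $X_0$ and $X_1$, and put $d\dfn\min\{1,|\Theta_0-\Theta_1|\}$. Let $u$ now be the distance of $\Theta_2$ from the interval between $\Theta_0$ and $\Theta_1$. It suffices to bound the expectation of $\epsilon_*\Lambda_1X_ad^2$. On the event $\{8\epsilon_*u\leq d\}$ this is done by \eqref{eq:neargain}. Off this event,
\[
\epsilon_*\Lambda_1X_ad^2\leq X_a\min\big\{\Lambda_a,\ \Lambda_2u\min\{1,u\}\big\}.
\]
If $u\leq28$ or $X_2>X_a$, the right side is at most $28\cN$. Otherwise $u\leq2F_{a2}$, and the right side is at most $X_a\min\{\Lambda_a,2\Lambda_2F_{a2}\}$. Now \eqref{eq:g1} and \eqref{eq:g2}, for $a=0$ and $a=1$, give \eqref{eq:g4}.

It remains to bound $\Gamma$. For every $y>0$ we have
\begin{gather*}
\Gamma\leq\Gamma+y\,\varphi(\log(G/y))=\sum_i\lambda_i\,y\,\varphi(\log(p_i/y)),\\
\Gamma\leq\sum_i\lambda_ip_i\leq2y+2\sum_i\lambda_i(\sqrt{p_i}-\sqrt y)^2.
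\end{gather*}
Since $\varphi(z)\lesssim(e^{z/2}-1)^2+(-z-14)_+$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\sum_i\lambda_i(\sqrt{p_i}-\sqrt y)^2+\sum_{b=0}^2y\min\Big\{1,\ \sum_{i\in J_b}\lambda_i\big(\log(y/p_i)-14\big)_+\Big\}.
\end{equation}
If $J_0=\{0\}$, take $y=p_0=X_0$. The first sum is $\lesssim\cG/\epsilon_*$ by \eqref{eq:g1} and \eqref{eq:g4}. The second is at most $3M_0(\Lambda_1F_{01})+3M_0(\Lambda_2F_{02})$, which is $\lesssim\cG/\epsilon_*$ by \eqref{eq:g2} and \eqref{eq:g3}.

In the other case all $\Lambda_a$ are at least $1/9$. Take $y=\min\{X_0,X_1\}$ in \eqref{eq:Gamma} and apply $\E$. The first sum is $\lesssim\cG$ by \eqref{eq:g1}, where two independent draws from the same group are compared through a draw from another group. In the second sum, choose $a\in\{0,1\}\setminus\{b\}$ and use $y\leq X_a$. The term with index $b$ then has expectation at most $9M_a(\Lambda_2F_{ab})\lesssim\cG$. This proves \eqref{eq:goal}.

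\subsection{Proof of Theorem \ref{thm:thin}}\label{pf:thin}

\subsubsection{The lower bound}
There is nothing to prove if $n=1$. For $n\geq2$, mix the rules of Propositions \ref{prop:big} and \ref{prop:local} with equal weights. The mixture is admissible, and
\[
W\gtrsim(v/2-7)_++\sqrt r\,(1-e^{-v})\gtrsim\sqrt r\,v.
\]

\subsubsection{Reduction to finitely many states}\label{pf:reduce}
Fix an admissible rule and a finite partition of $\Omega$ into non-null events. Allow only densities that are constant on its cells, and replace each score by its conditional expectation given the partition. The latter is finite because the rule is voluntary. Expected scores under the allowed beliefs do not change, and feasibility is preserved by the conditional H\"older inequality. We obtain an admissible rule on a finite state space, with at least the original efficiency.

\subsubsection{The upper bound}
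Consider an admissible rule of efficiency $\eff>0$ on two states $A$ and $A^c$. Describe the beliefs of agent $i$ by the odds $o_i$ in favour of $A$, and put
\[
x_i\dfn\delta_i(1-s_i(A)),\quad t_i\dfn\delta_i(s_i(A^c)-1),\quad g_i\dfn o_ix_i-t_i=(1+o_i)\delta_i(1-H_i).
\]
A truthful report maximises $o_ix_i-t_i$, and $g_i\geq0$. Moreover, $x_i\leq\min\{\delta_i,C_i(A)\}$ and $t_i\geq-C_i(A^c)$. Hence $\sum_ix_i\leq0\leq\sum_it_i$.

Put $\delta_F\dfn\delta_2+\dots+\delta_n$, and let $K\geq1$ be an integer with
\begin{equation}\label{eq:K}
72K\delta_F\leq\eff\,\delta_1.
\end{equation}
We show that $K\leq192/\eff$. For small $\zeta>0$ and $1\leq k\leq K$, write $o=2^k\zeta$. Consider the profile with $o_0=o$, $o_1=2o$ and $o_i=\zeta$ for $i\geq2$, and let $\bar o=\prod_io_i^{\lambda_i}$. By \eqref{eq:phi}, as $\zeta\to0$,
\[
u^*+O(\zeta^2)=\sum_i\delta_i\,\bar o\,\varphi(\log(o_i/\bar o))\geq\sum_{i=0,1}\delta_i(\sqrt{o_i}-\sqrt{\bar o})^2\geq\frac{(\sqrt2-1)^2}{2}\,\delta_1o.
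\]
The last constant exceeds $1/12$. Also $g_i\geq\delta_i(1-e^{-w_i})$, where $0\leq\delta_iw_i\leq u^*\to0$. We may therefore fix $\zeta$ so that $\sum_ig_i\geq\eff\,\delta_1o/12$ for all $k\leq K$.

On the other hand, feasibility gives $\sum_ig_i\leq\sum_i\big(o_ix_i-2o\,C_i(A)\big)$. The term of agent $1$ is nonpositive, and that of agent $0$ is at most $-ox_0$. For $i\geq2$, maximising over the value of $C_i(A)$ bounds the term by $2o\,\delta_i\log(2o/\zeta)\leq3Ko\,\delta_i$. By \eqref{eq:K}, we conclude that $-x_0\geq\eff\,\delta_1/24$.

Now lower $o_0$ to $\zeta$, keeping the other odds. Agent $0$ can still report $o$. Hence, at the new profile, $g_0\geq(o-\zeta)\,\eff\,\delta_1/24\geq\eff\,\delta_1o/48$. Let $x(k)$ and $t(k)$ be the values of $x_1$ and $t_1$ at this profile. Then
\[
2o\,x(k)\geq t(k)\geq\sum_{i\neq1}(g_i-\zeta x_i)\geq g_0+\zeta x(k).
\]
It follows that $x(k)\geq0$, and then that $t(k)\geq\eff\,\delta_12^k\zeta/48$.

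The new profiles differ only in the report of agent $1$. With $x(0)=t(0)=0$, truthfulness (or, for $k=1$, voluntary participation) gives $t(k)-t(k-1)\leq2^{k+1}\zeta\,(x(k)-x(k-1))$. Therefore
\[
\delta_1\geq x(K)\geq\sum_{k=1}^K\frac{t(k)-t(k-1)}{2^{k+1}\zeta}\geq\sum_{k=1}^K\frac{t(k)}{2^{k+2}\zeta}\geq\frac{K\eff\,\delta_1}{192},
\]
as claimed. So \eqref{eq:K} fails for $K=\lfloor192/\eff\rfloor+1\leq193/\eff$, which gives $\eff^2\delta_1<72\cdot193\,\delta_F$. Since $\eff\leq1$, we obtain $\eff^2(\delta_1+\delta_F)<118^2\delta_F$. For $\delta_F=0$ this is impossible, so that $\eff^*=0$. Otherwise it says that $\eff<118\sqrt r$.

\subsection{Proof of Proposition \ref{prop:rev}}\label{pf:rev}
Take $\lambda_*\leq1/6$, and put $d_i\dfn\log(p_i/G)$. Then $\sum_i\lambda_id_i=0$ and $\tau_i=-\lambda_id_i/\lambda_{-i}$. The first identity and $G(d_i)_+\leq p_i$ show that each $Gd_i$ is integrable.

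\subsubsection{The rule}
Agent $i$ receives the sum of two schedules. The first has quantity $1-\xi_i$, where $\xi_i=\sqrt{G/p_i}$, and payment
\[
t_i^0\dfn\frac{\lambda_{-i}}{1+\lambda_i}\big(\sqrt{p_iG}-G_{-i}\big)=\frac{Gd_i}2+\frac{\lambda_{-i}}{1+\lambda_i}\,G\big(\varphi(d_i/2)-\varphi(\tau_i)\big).
\]
This is a schedule, because $p_i(1-\xi_i)-t_i^0$ is convex in $p_i$, has derivative $1-\xi_i$, and attains its minimum $0$ at $p_i=G_{-i}$. For the second, put $b_{ik}\dfn\max\{p_k/4,\,e^{16}G_{-i}\}$ and
\[
x_i^1\dfn\sum_{k\neq i}\lambda_k\big(1-\sqrt{b_{ik}/p_i}\big)_+,\qquad t_i^1\dfn\sum_{k\neq i}\lambda_k\big(\sqrt{p_ib_{ik}}-b_{ik}\big)_+\leq p_i.
\]
Its local gain $\sum_{k\neq i}\lambda_k(\sqrt{p_i}-\sqrt{b_{ik}})_+^2$ is nonnegative and convex, with derivative $x_i^1\leq1$.

With $\Pi_i\dfn\int(t_i^0+t_i^1)\in[-1,2]$ and $\kappa\leq1/9$, the score is $s_i=1+\kappa(\xi_i-1-x_i^1+\Pi_i)\geq2/3$. The rule is truthful and voluntary, and $w_i\leq1$. We claim that
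\begin{equation}\label{eq:revlog}
\log s_i\geq\kappa\log\xi_i+\kappa\Pi_i-2\kappa^2\Pi_i^2.
\end{equation}
Where $x_i^1=0$, apply concavity to $s_i=\kappa\xi_i+(1-\kappa)\big(1+\kappa\Pi_i/(1-\kappa)\big)$. Where $x_i^1>0$, we have $p_i>e^{16}G_{-i}$, so that $\log\xi_i\leq-4$, while $\log s_i\geq\log(1+\kappa(\Pi_i-2))\geq\kappa(\Pi_i-3)$.

\subsubsection{A bound on price impact}
Put $S\dfn G\sum_i\lambda_i\varphi(d_i/2)$ and $O\dfn\sum_i\lambda_it_i^1$. We show that, in each state,
\begin{equation}\label{eq:impact}
G\sum_i\varphi(\tau_i)\lesssim S+O.
\end{equation}
If $\tau_i\leq1$, then $\varphi(\tau_i)\leq\min\{\tau_i^2,|\tau_i|\}\lesssim\lambda_i\varphi(d_i/2)$ by \eqref{eq:phi}. It remains to treat the agents with $\tau_i>1$. If there is one, then $\lambda_i|d_i|\geq1/2$ for that agent, and \eqref{eq:phi} gives $G\lesssim S$. Divide these agents into at most three sets, each of total weight at most $1/2$, and let $F$ be one of them.

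For $j\notin F$, put $\nu_j\dfn\lambda_j/\sum_{k\notin F}\lambda_k\leq2\lambda_j$, and let $G'\dfn\prod_{j\notin F}p_j^{\nu_j}$. Then $\log(G'/G)\geq\sum_{i\in F}\tau_i$. As $\varphi$ is superadditive on $[0,\infty)$, this gives $G\sum_{i\in F}\varphi(\tau_i)\leq G'$.

Let $z_j\dfn\log(p_j/G')$, so that $\sum_j\nu_jz_j=0$, and let $c_j\dfn(1-2\nu_j)/(2-2\nu_j)\in[1/4,1/2]$. Then $e^{c_jz}\geq e^{c_jz}/(4c_j)\geq(2+z)/4$ for all $z$. Jensen's inequality in the index $k$ gives
\[
4\sum_{j\neq k}\lambda_j\lambda_k\sqrt{p_jp_k}\geq G'\sum_{j\notin F}\nu_j(1-\nu_j)e^{c_jz_j}\geq\frac{2G'}3\sum_{j\notin F}\nu_j\frac{2+z_j}4=\frac{G'}3.
\]
Finally, consider a pair $j\neq k$ with $p_j\geq p_k$. If $p_j\geq4e^{16}G_{-j}$, then $p_j\geq4b_{jk}$, and $\sqrt{p_jb_{jk}}-b_{jk}\geq\sqrt{p_jp_k}/4$. Otherwise $\sqrt{p_jp_k}\leq p_j\leq4e^{16}G$. Hence $G'\lesssim O+G\lesssim O+S$, which proves \eqref{eq:impact}.

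\subsubsection{The margin}
Put $B\dfn\int(S+O)$. Since $\int S=\sum_i\lambda_i\int\sqrt{p_iG}-Z$, we have $B\leq2$. By \eqref{eq:impact}, $T\lesssim B$. For $X=d_i/2$ and for $X=\tau_i$ we have $\int Ge^X\leq1$, so the Cauchy-Schwarz inequality and \eqref{eq:phi} give
\[
\Big(\int G\,|e^X-1|\Big)^2\leq\int G(e^{X/2}+1)^2\int G(e^{X/2}-1)^2\leq4\int G\varphi(X).
\]
Using the two expressions for $t_i^0$, we deduce
\[
\sum_i\lambda_i\Pi_i\geq B/2-\lambda_*T,\qquad\sum_i\lambda_i\Pi_i^2\leq12(B+\lambda_*T).
\]
Choose $\lambda_*$ so that $\lambda_*T\leq B/4$ always holds, and take $\kappa=1/240$. By \eqref{eq:revlog} and \eqref{eq:power}, the rule has margin $\kappa B/4-30\kappa^2B=\kappa B/8\gtrsim T$. Lastly, $T\lesssim B\leq2$, and $T\lesssim v$ by \eqref{eq:holder}.

\subsection{Proof of Theorem \ref{thm:large}(1)}\label{pf:upper}
All estimates below hold once $L$ exceeds a universal constant. Put
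\[
a\dfn1/L,\quad v_1\dfn L-3\log L,\quad v_2\dfn L-4\log L,\quad K\dfn L-6\log L,
\]
and $\varepsilon\dfn(\log L+3)/K$. Until \S\ref{pf:final}, we keep these parameters and consider any market whose weights are at most $2e^{-L}$. This covers the given market and the markets $I\setminus\{k\}$. A profile is called \emph{moderate} if $v\leq v_1+1$. The rule of Proposition \ref{prop:rev} is called the \emph{revenue rule}.

\subsubsection{The linear rule}
With $a_i$, $\xi_i$ and $A_i$ as in Lemma \ref{lem:scores}(2), define $\alpha_i$ and $m_i$ by
\begin{equation}\label{eq:alpha}
\alpha_i\dfn-\log A_i=a_im_i+(1-a_i)v_{-i}.
\end{equation}
By \eqref{eq:power}, $m_i\geq0$ and $(1-a)v\leq\sum_i\lambda_i\alpha_i\leq v$. The \emph{linear rule} has scores $e^{\alpha_i-m_i}\xi_i$. Each is the first score of Lemma \ref{lem:scores}(2) times a factor that does not depend on $p_i$. The rule is therefore truthful and voluntary, with gains $m_i$ and margin $\sum_i\lambda_i(\alpha_i-m_i)$.

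Let $d_i=\log(p_i/G)$, and let $\E$ denote expectation under $\qprob^*$. Then $\log(Z_{-i}/Z)\leq\E[\tau_i+\varphi(\tau_i)]$, and $\log(A_i/Z)\geq a\E[d_i]$ by Jensen's inequality. Since $(1-a_i)(\tau_i-ad_i)/a_i=-(1-a)d_i$, the linear terms cancel in the sum over $i$, and
\begin{equation}\label{eq:deficit}
\sum_i\lambda_i(m_i-\alpha_i)=\sum_i\lambda_i\frac{1-a_i}{a_i}\log\frac{Z_{-i}}{A_i}\leq\frac{2e^{-L}\,T}{aZ}\leq6a^2T,
\end{equation}
where the last step holds at moderate profiles. At every profile, the inequality $e^z\leq3+2\varphi(z)$ and $T\lesssim1$ give
\begin{equation}\label{eq:loo}
\sum_i\lambda_ie^{-v_{-i}}\leq3e^{-v}+4e^{-L}T\leq3e^{-v}+e^{-v_1}.
\end{equation}

\subsubsection{Capping rents}
Let $\eta\dfn e^{-K}$, and apply Lemma \ref{lem:scores}(1) to the linear rule with $\Phi(H)=(1-\eta)H+\eta H^a$. The resulting \emph{capped rule} is truthful and voluntary. Its gains are $\psi(m_i)$, where $\psi(m)\dfn-\log\Phi(e^{-m})\leq K+am$. Put
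\[
\beta\dfn1-\eta+\eta a,\qquad P(m)\dfn\frac{(1-\eta)e^{-m}+\eta ae^{-am}}{\beta}\in[e^{-m},e^{-am}].
\]
The scores are $\beta P(m_i)e^{\alpha_i}\xi_i+(1-\beta)e^{-am_i}$. By concavity of the logarithm, the capped rule has margin $\sum_i\lambda_i(\beta\alpha_i-\chi(m_i))$, where
\[
\chi(m)\dfn-\beta\log P(m)+(1-\beta)am.
\]
Jensen's inequality, applied to the average $P(m)$, gives $\chi(m)\leq\beta m$. Furthermore, $\chi\leq-\log P$, so that $\chi(m)-\psi(m)\leq\log(\Phi(e^{-m})/P(m))$. This is at most $\log L$, because $P(m)\geq a\Phi(e^{-m})$. It is also at most $\log(1-\eta+\eta e^m)$, a convex function of $m$ that vanishes at $0$ and is below $\log2$ at $K$. Hence
\begin{equation}\label{eq:cap}
\chi(m)-\psi(m)\leq(m/K)\log L,\qquad\forall\, m\geq0.
\end{equation}

Let $\cM$ be the mixture of the capped rule and the revenue rule, with weights $1-a$ and $a$. Denote its aggregate gain by $W$. It has margin
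\[
R\dfn(1-a)\sum_i\lambda_i\big(\beta\alpha_i-\chi(m_i)\big)+ac_*T.
\]
At a moderate profile, \eqref{eq:deficit} gives $R\geq(ac_*-6a^2)T\geq0$. Together with $T\lesssim v$, it also gives $\sum_i\lambda_im_i\leq(1+a)v$. By \eqref{eq:cap},
\[
W+R\geq(1-a)\Big(\beta(1-a)-(1+a)\frac{\log L}K\Big)v\geq(1-\varepsilon)v.
\]
At a profile with $v\geq v_2$, Jensen's inequality and \eqref{eq:loo} give $\sum_i\lambda_iv_{-i}\geq v_2-\log4$. Since $a\leq a_i\leq2a$, \eqref{eq:alpha} then yields $a\sum_i\lambda_im_i\leq v-v_2+4$. Hence
\[
W\leq K+a\sum_i\lambda_im_i+a\leq v-2\log L+5\leq v-\log L-3.
\]
Define $Y\dfn\max\{W,(1-\varepsilon)v\}$. Using \eqref{eq:holder} at moderate profiles, we have shown that
\begin{equation}\label{eq:Y}
\begin{aligned}
&Y\leq v &&\text{at all profiles,}\\
&Y\leq W+R &&\text{at moderate profiles,}\\
&Y\leq v-\log L-3 &&\text{if } v\geq v_2.
\end{aligned}
\end{equation}

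\subsubsection{The final rule}\label{pf:final}
Return to the given market. For $k\in I$, let $W_k$ and $Y_k$ be the above quantities in the market $I\setminus\{k\}$. The rule $\cM_k$ runs $\cM$ in that market, and pays agent $k$ the cash amount $\delta\lambda_{-k}(Y_k-W_k)\geq0$. It ignores the report of agent $k$, and so it is truthful and voluntary. Its aggregate gain is $\lambda_{-k}Y_k$. By \eqref{eq:Y}, it has a nonnegative margin whenever $v_{-k}\leq v_1+1$.

The final rule is the mixture of the rules $\cM_k$, with weights $(1-2a)\lambda_k$, and of the linear and revenue rules, with weight $a$ each. It is truthful and voluntary. Its aggregate gain is
\[
W=(1-2a)\sum_k\lambda_k\lambda_{-k}Y_k+a\sum_k\lambda_km_k+a\vartheta,\qquad\text{for some }\vartheta\in[0,1].
\]
Since $\lambda_{-k}\geq1-a_k$ and $a\geq(1-2a)a_k$, \eqref{eq:alpha} gives
\[
W\geq(1-2a)(1-\varepsilon)\sum_k\lambda_k\alpha_k\geq(1-3a-\varepsilon)v\geq\Big(1-\frac{\log L+7}{L}\Big)v.
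\]

It remains to check feasibility. Suppose that $v\leq v_1$. H\"older's inequality gives $\lambda_{-k}v_{-k}\leq v$, so that $v_{-k}\leq v_1+1$ for all $k$. By \eqref{eq:deficit}, the final rule has margin $a(c_*-6a^2)T\geq0$.

Suppose now that $v>v_1$. Keeping only the term of the linear rule in \eqref{eq:mix}, we have $s_i\geq a\,e^{\alpha_i-w_i}\xi_i$. Since $1-a_k=(1-a)\lambda_{-k}$, the final rule has margin
\[
\sum_i\lambda_i\alpha_i-W-\log L\geq(1-2a)\sum_k\lambda_k\lambda_{-k}(v_{-k}-Y_k)-a-\log L.
\]
By \eqref{eq:loo} and Markov's inequality, the agents with $v_{-k}<v_2$ have total weight at most $4e^{v_2-v_1}=4a$. By \eqref{eq:Y}, the right side is thus at least $(1-7a)(\log L+3)-a-\log L\geq0$.

\subsection{Proof of Theorem \ref{thm:large}(2)}\label{pf:lower}
We construct a finite family of profiles through which each agent can climb by lowering the reported density. Efficiency forces the agent to gain at a typical step, while feasibility bounds the total gain. Put
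\[
h\dfn\Big\lfloor\frac L{(\log L)^2}\Big\rfloor,\qquad q\dfn\frac h{h+1},\qquad t\dfn\lceil(h+1)\log\log L\rceil,\qquad V\dfn L+h+t.
\]
For large $L$, we have $q^t\leq1/\log L$, $q^{h^2}\geq e^{-h}$ and $V\leq L(1+1/\log L)$. Let $\pi$ be the law on $\{0,\dots,t\}$ with $\pi(\{0,\dots,l\})=q^{t-l}$. Choose a positive integer $B$ such that $B\pi^{\otimes I}$ is integer-valued. Then choose $M$ such that $M$ and all $Mq^k/N$, for $0\leq k\leq h^2$, are positive multiples of $B$. By \S\ref{pf:reduce}, it suffices to consider an admissible rule of efficiency $\eff$ on $M$ states. We take the baseline probability on these states to be uniform.

\subsubsection{Configurations}
A \emph{configuration of level} $k\in\{0,\dots,h^2\}$ gives each state a label $l_i\in\{0,\dots,t,\infty\}$ for each agent $i$, subject to the following conditions.
\begin{itemize}
\item The sets $D_i\dfn\{l_i=\infty\}$ are disjoint, and their sizes are multiples of $B$, possibly zero. On $D_i$, the labels of the other agents have empirical law $\pi^{\otimes(I\setminus\{i\})}$.
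\item The set $S$ of the remaining states has size $Mq^k/N$. On $S$, the labels have empirical law $\pi^{\otimes I}$.
\end{itemize}
Its \emph{shape} is $(k,(|D_i|)_{i\in I})$. Configurations of the same shape differ by a permutation of the states. With $m_k\dfn M(1-q^k/N)/B$, the number of shapes of level $k$ is $\nu_k=\binom{m_k+N-1}{N-1}$. Therefore
\begin{equation}\label{eq:count}
\nu_0\leq\nu_k\leq(m_k/m_0)^{N-1}\nu_0\leq(1-1/N)^{1-N}\nu_0\leq e\,\nu_0.
\end{equation}

In a configuration, the beliefs of agent $i$ are proportional to $f_i$, where $f_i=e^{-l_i}$ off $D_i$ and $f_i=\zeta$ on $D_i$. Put $E_i\dfn S\cap\{l_i\geq1\}$. As $\zeta\to0$, the measure $\qprob^*$ concentrates on $S$. Given $S$, the labels are independent under $\qprob^*$, and $l_i=0$ has probability at most $q^te^{t/N}$. We may thus fix $\zeta\in(0,e^{-t-1})$ such that $\qprob^*(E_i)\geq1-2/\log L$ in all configurations.

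\subsubsection{Consequences of efficiency}
Define
\[
\tilde w_i\dfn-\log\int f_is_i,\qquad\tilde v\dfn-\log\int\prod_if_i^{1/N}.
\]
Since $f_i\leq1$, we have $\tilde w_i\geq w_i\geq0$ and $\tilde v\geq v$. Integrating only over $S$ gives $\tilde v\leq V$. The normalising constants of the $f_i$ cancel in the difference
\begin{equation}\label{eq:loss}
\tilde v-\frac1N\sum_i\tilde w_i=v-W\in[0,(1-\eff)V].
\end{equation}
Let $\qprob_i$ be the probability with density $f_is_ie^{\tilde w_i}$, which is the marginal valuation measure of agent $i$ after trade. By feasibility, $N^{-1}\sum_i\log(\mathrm d\qprob^*/\mathrm d\qprob_i)\leq v-W$ in every state. Hence $N^{-1}\sum_i\ent(\qprob^*|\qprob_i)\leq(1-\eff)V$. Restricting both measures to $\{E_i,E_i^c\}$ shows that
\[
\ent(\qprob^*|\qprob_i)\geq\qprob^*(E_i)\log\big(1/\qprob_i(E_i)\big)-\log2.
\]
By Jensen's inequality, in every configuration,
\begin{equation}\label{eq:X}
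\frac1N\sum_i\qprob_i(E_i)\geq e^{-X},\qquad\text{where }X\dfn\frac{(1-\eff)V+\log2}{1-2/\log L}.
\end{equation}

\subsubsection{Consequences of truthfulness}
Fix $i$ and a configuration of level $k<h^2$. Change the labels of agent $i$ on $S$ as follows, within each class of states on which the other agents' labels are constant. The label $t$ becomes $\infty$. A label $l\in\{1,\dots,t-1\}$ becomes $l+1$. A fraction $1-q$ of the labels $0$ become $1$. By the choice of $\pi$, the number of states in the class with any given finite label is multiplied by $q$. All counts are integers by the choice of $M$. The result is a configuration of level $k+1$, and the induced map on shapes is injective.

Only the beliefs of agent $i$ have changed. The new function $f_i'$ satisfies $f_i'\leq f_i$ everywhere, and $f_i'\leq f_i/2$ on $E_i$. An agent with beliefs proportional to $f_i'$ can still make the old report, so
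\[
e^{-\tilde w_i'}\leq\int f_i's_i\leq e^{-\tilde w_i}\big(1-\qprob_i(E_i)/2\big),\qquad\text{and thus}\quad\tilde w_i'\geq\tilde w_i+\qprob_i(E_i)/2.
\]
For a function of configurations, let $\langle\cdot\rangle_k$ denote the sum, over all shapes of level $k$, of its average over the configurations of that shape. Apply the last inequality to all simultaneous permutations of the old and the new configuration, and sum over shapes. By injectivity and $\tilde w_i\geq0$,
\[
\langle\tilde w_i\rangle_{k+1}\geq\langle\tilde w_i\rangle_k+\tfrac12\langle\qprob_i(E_i)\rangle_k.
\]
Average over $i$ and sum over $k<h^2$. By \eqref{eq:count}, \eqref{eq:loss} and \eqref{eq:X}, we obtain $e\,\nu_0V\geq h^2\nu_0e^{-X}/2$. Consequently,
\[
X\geq\log\frac{h^2}{2eV}\geq\log L-4\log\log L-O(1).
\]
By the definition of $X$ and the bound on $V$,
\[
1-\eff\geq\frac{(1-2/\log L)X-\log2}{L(1+1/\log L)}\geq\frac{\log L-5\log\log L}{L}
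\]
for all large $L$, which completes the proof.

\end{document}
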